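# ON THE ROLE OF THE MARGINALS IN THE CONVERGENCE OF THE MAXIMUM LIKELIHOOD KERNEL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

A density $f$ on $\mathbb R^d$ is estimated with a compactly supported kernel, subject to mild regularity conditions, and a single smoothing factor chosen by likelihood cross-validation. For log-concave $f$, we show that the $L_1$ error tends to zero almost surely if and only if it does so for each univariate marginal, and in probability if and only if it does so for each bivariate marginal. The two cases are governed by the largest and the second largest eigenvalue of the covariance matrix of the exponential tilts of $f$. For arbitrary $f$, almost sure consistency is equivalent to consistency in probability after the adjunction of any independent coordinate with stable extremes. Without log-concavity, marginals of no fixed order decide consistency in probability, even for i.i.d. coordinates.

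*Key words and phrases.* Kernel estimate, cross-validation, stability of extremes, log-concave density, nearest neighbor distance.

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with law $\mu$ and density $f$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and $B(x,\varepsilon)=\{y:\|y-x\|\le\varepsilon\}$. Throughout, the kernel satisfies

(K1) $\int K=1$ and $K$ is continuous almost everywhere;

(K2) $\kappa_0 1_{B(0,r_0)}\le K\le\kappa_1 1_{B(0,r_1)}$ for some positive constants $\kappa_0,\kappa_1,r_0,r_1$.

With $K_h=h^{-d}K(\cdot/h)$, put

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f^{(j)}_{n,h}(x)=\frac1n\sum_{i\ne j}K_h(x-X_i).$$

The method of Habbema, Hermans and van den Broek (1974) and Duin (1976) maximizes

$$L_n(h)=\frac1n\sum_{j=1}^n\log f^{(j)}_{n,h}(X_j).\tag{1.1}$$

Let $h_n>0$ be any measurable choice with $L_n(h_n)\ge\sup_hL_n(h)-C/n$, where $C$ is fixed, and let $J_n=\int|f_{n,h_n}-f|$. We write $f\in\mathcal W$ if $J_n\to0$ in probability, and $f\in\mathcal S$ if $J_n\to0$ almost surely. By Proposition 1 below, these classes do not depend on $K$ or on the choice of $h_n$.

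On the line, compactly supported densities belong to $\mathcal S$ [Chow, Geman and Wu (1983), Devroye and Györfi [DG] (1985)], while long tails can destroy consistency [Schuster and Gregory (1981); see also Hall (1987)]. Broniatowski, Deheuvels and Devroye [BDD] (1989) located the boundary. Under a monotonicity condition on the failure rates, a univariate density is in $\mathcal W$ iff its sample extremes are stable, and in $\mathcal S$ iff they are strongly stable. Stability means that the extremes differ from nonrandom sequences by $o(1)$ in probability, and strong stability that they do so almost surely.

It is natural to apply this test to multivariate data one coordinate at a time. We ask whether this is legitimate, and if not, how many coordinates must be examined together. The answer differs for the two modes of convergence.

**THEOREM 1.** *Let $f$ be a log-concave density on $\mathbb R^d$, $d\ge2$.*

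(i) *$f\in\mathcal S$ iff its $d$ univariate marginals are in $\mathcal S$, that is, iff each coordinate has strongly stable extremes.*

(ii) *$f\in\mathcal W$ iff its $\binom d2$ bivariate marginals are in $\mathcal W$.*

Only the marginals in the given coordinates are involved, and the coordinates may be dependent. Behind Theorem 1 lies an explicit criterion. Let $\Lambda(\theta)=\log Ee^{\theta\cdot X}$. When $\Lambda$ is finite everywhere, its Hessian $\Sigma(\theta)$ is the covariance matrix of the tilted law $d\mu_\theta=e^{\theta\cdot x-\Lambda(\theta)}d\mu$. Denote its eigenvalues by $s_1(\theta)\ge s_2(\theta)\ge\cdots$, with $s_2=0$ if $d=1$. Call a function $s\geq 0$ *subexponential* if $s(\theta)e^{-\delta|\theta|}$ is bounded for every $\delta>0$.

**THEOREM 2.** *Let $f$ be a log-concave density on $\mathbb R^d$, $d\ge1$.*

(i) *$f\in\mathcal S$ iff $\Lambda$ is finite everywhere and $s_1$ is subexponential. This is also equivalent to*

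$$\lim_{x\to\infty}\frac{-\log P(|X|>x)}{x\log x}=\infty.\tag{1.2}$$

(ii) *$f\in\mathcal W$ iff $\Lambda$ is finite everywhere and $s_2$ is subexponential.*

*In particular, $f\otimes f\in\mathcal W$ iff $f\in\mathcal S$.*

Here $(f\otimes g)(x,y)=f(x)g(y)$. The last assertion shows that univariate marginals do not suffice in Theorem 1(ii). The failure can be total: Section 5 gives a log-concave $f\in\mathcal W$ on the line such that, for $f\otimes f$, we have $h_n\to\infty$ and $J_n\to2$ in probability.

Thus the difference between stability and strong stability, which on the line concerns only rare sample sizes, shows up in the plane at a typical sample size. The next theorem expresses this without any assumption on $f$.

**THEOREM 3.** *For any density $f$ on $\mathbb R^d$, the following are equivalent:*

(A) *$f\in\mathcal S$.*

(B) *$f\otimes g\in\mathcal W$ for every $g\in\mathcal W$, of any dimension.*

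(C) *$f\otimes g\in\mathcal W$ for every symmetric log-concave $g\in\mathcal W$ on the line.*

*If $f\notin\mathcal S$, some $g$ as in* (C) *gives $P(J_n>c)\to1$ for $f\otimes g$, for a constant $c>0$.*

Log-concavity cannot be dropped from Theorem 1(ii). Marginals of a density in $\mathcal W$ are always in $\mathcal W$, and for independent coordinates this turns out to be the only constraint. Let $\mathbb N=\{0,1,\dots\}$.

**THEOREM 4.** *Let $\mathcal D\subset\mathbb N^k$ contain the unit vectors, and suppose that $\beta\in\mathcal D$ whenever $\beta\le\alpha\in\mathcal D$ coordinatewise. There are continuous symmetric unimodal densities $f_1,\dots,f_k$ on the line such that, for all $\alpha\ne0$,*

$$f_1^{\otimes\alpha_1}\otimes\cdots\otimes f_k^{\otimes\alpha_k}\in\mathcal W\iff\alpha\in\mathcal D .$$

For instance, for each $d$ there is a density for which the estimate is consistent in probability with $d$ i.i.d. coordinates, but not with $d+1$.

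The proofs pass through the largest nearest neighbor distance $D_n$, so the theorems also describe when $D_n\to0$. Limit laws for $D_n$ are known for normal samples [Penrose (1998)] and for classes of regular planar densities [Hsing and Rootzén (2005)]. The closest result is that of Gupta and Iyer (2010), who show for densities proportional to $\exp(-\lambda|x|^a)$, $d\ge2$, that $D_n\to0$ exactly when $a>1$. Their lower and upper almost sure bounds carry the factors $d-1$ and $d$, a first hint of the link between dimension and mode of convergence. Fresen (2013) studies the stability of the convex hull of log-concave samples. We know of no earlier criterion in terms of marginals or tilted covariances.

Section 2 reduces the problem to the masses of small balls. Theorems 2, 1, 3 and 4 are proved in Sections 3, 4, 5 and 6, respectively.

## 2. Reduction to the masses of small balls.

Let $D_n=\max_{j\le n}\min_{i\le n,\,i\ne j}\|X_i-X_j\|$ and

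$$m_\varepsilon(x)=\mu(B(x,\varepsilon)),\qquad\phi_\varepsilon(t)=t^{-1}P(m_\varepsilon(X)\le t),\qquad I_\varepsilon=E\{1/m_\varepsilon(X)\}.$$

Note that $m_\varepsilon(X)>0$ a.s. Consider the conditions

(W) $\phi_\varepsilon(t)\to0$ as $t\downarrow0$, for every $\varepsilon>0$;

(S) $I_\varepsilon<\infty$ for every $\varepsilon>0$.

Since $t\phi_\varepsilon(t)$ is monotone, it suffices to check (W) along $t=1/n$ or along a geometric sequence. Under (W), $\phi_\varepsilon$ is bounded.

**PROPOSITION 1.** *For any density $f$, we have $f\in\mathcal W$ iff* (W) *holds, and $f\in\mathcal S$ iff* (S) *holds. If $\phi_\varepsilon(t)\to\infty$ as $t\downarrow0$ for some $\varepsilon$, then $P(J_n>c)\to1$ for some $c>0$. If this happens for every $\varepsilon$, then $h_n\to\infty$ and $J_n\to2$ in probability.*

Passing to a marginal can only increase $m_\varepsilon(X)$. Hence both classes are closed under taking marginals. The proof follows the plan of BDD and of DG, Chapter 6, and needs two lemmas.

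**LEMMA 1.** *For any density $f$:*

(A) *$P(D_n>\varepsilon)\ge q/(q+17)$, where $q=\phi_{2\varepsilon}(1/n)$ and $n\ge2$.*

(B) *$D_n\to0$ in probability iff* (W) *holds. In that case $\Lambda$ is finite everywhere.*

(C) *$D_n\to0$ a.s. iff* (S) *holds.*

(D) *$nD_n^d\to\infty$ a.s.*

PROOF. (A) Assume $q>0$ and let $A=\{m_{2\varepsilon}\le1/n\}$. Let $Z$ count the $X_j\in A$ with no other observation in $B(X_j,\varepsilon)$. Then $z=EZ\ge q/e$. In $EZ(Z-1)$, the pairs $x,y$ with $\|x-y\|\le2\varepsilon$ contribute at most $n^2\int_Am_{2\varepsilon}\,d\mu\le q$. The other pairs have disjoint balls, and

$$(1-m_\varepsilon(x)-m_\varepsilon(y))^{n-2}\le(1-1/n)^{-2}(1-m_\varepsilon(x))^{n-1}(1-m_\varepsilon(y))^{n-1}.$$

They contribute at most $z^2n/(n-1)\le z^2+2z$. Thus $EZ^2\le z^2+6z$, and $P(Z>0)\ge z/(z+6)\ge q/(q+17)$.

(B) Necessity follows from (A). Under (W), dominated convergence gives

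$$P(D_n>\varepsilon)\le nEe^{-(n-1)m_\varepsilon(X)}=\frac n{n-1}\int_0^\infty ue^{-u}\phi_\varepsilon\Big(\frac u{n-1}\Big)du\to0.$$

If $G(x)=P(\|X\|>x)$ is positive, then $m_1(y)\le G(x)$ for $\|y\|>x+1$. So $G(x+1)\le G(x)\phi_1(G(x))=o(G(x))$, and all exponential moments are finite.

(C) The expected number of $X_n$ with no earlier observation in $B(X_n,\varepsilon)$ is $\sum_{n\ge1}E(1-m_\varepsilon(X))^{n-1}=I_\varepsilon$. Under (S) there are finitely many such points, and each of them eventually acquires a neighbor within $\varepsilon$.

Conversely, suppose that $I_{2\varepsilon}=\infty$. Partition $\mathbb R^d$ into cubes $Q$ of side $\varepsilon$, and let $Q^*$ be the concentric cube of side $3\varepsilon$. Then $\sum_{\mu(Q)>0}\mu(Q)/\mu(Q^*)\ge I_{2\varepsilon}=\infty$. The sum diverges over one of $3^d$ subfamilies within which the $Q^*$ are disjoint. In that subfamily, the events "the first observation to fall in $Q^*$ falls in $Q$" are independent and have probabilities $\mu(Q)/\mu(Q^*)$. Infinitely many of them occur a.s., so $D_n\ge\varepsilon$ infinitely often.

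(D) Fix $c>0$, let $\rho=(c/n)^{1/d}$, and let $Z_n$ count the $X_j$ with no other observation in $B(X_j,\rho)$. By the Lebesgue density theorem, $EZ_n/n\to\int f\exp(-2^dcf)>0$. A ball $B(x,\rho)$ contains at most $2^d$ points at mutual distances exceeding $\rho$, so changing one observation changes $Z_n$ by a bounded amount. By the inequality of McDiarmid (1989) and the Borel–Cantelli lemma, $Z_n>0$ eventually a.s. □

**LEMMA 2.** *Let $\delta>0$ and put $f*K_\infty=0$. The map $h\mapsto f*K_h$ is continuous on $[\delta,\infty]$ for the supremum norm, and $f*K_h$ is never a.e. equal to $f$. Moreover*

$$\eta_n=\sup_{h\ge\delta}\sup_x|f_{n,h}(x)-f*K_h(x)|\to0\quad a.s.$$

PROOF. For $0\le G\le\kappa_1\delta^{-d}$ and any $T>0$,

$$\sup_xf*G(x)\le T\int G+\kappa_1\delta^{-d}\int_{f>T}f.\tag{2.1}$$

Taking $G=|K_h-K_{h'}|$ gives continuity at finite $h$, and $f*K_h\le\kappa_1h^{-d}$ gives it at $\infty$. The characteristic function of $K$ differs from 1 away from the origin, so $f*K_h\ne f$.

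By (K1) and (K2), there are step functions $0\le K^-\le K\le K^+\le\kappa_1$ with $\int(K^+-K^-)$ arbitrarily small. The uniform convergence holds for $K^\pm$ by the Glivenko–Cantelli theorem for rectangles. It extends to $K$ by (2.1) with $G=K_h^+-K_h^-$. □

PROOF OF PROPOSITION 1. As noted by Schuster and Gregory (1981), $h_n\ge D_n/r_1$, since otherwise $L_n(h_n)=-\infty$. By Lemma 2, $\Gamma(h)=2\int(f-f*K_h)_+$ is continuous and positive on $[\delta,\infty]$, with $\Gamma(\infty)=2$. On $\{h_n\ge\delta\}$ we have $|J_n-\Gamma(h_n)|\le2\int\min(f,\eta_n)$, which tends to 0 a.s. Together with Lemma 1, this proves the necessity of (W) and (S), and the last two assertions.

Now let $D_n\to0$ in probability or a.s. We use DG, Theorem 6.1: for a data-dependent smoothing factor, $h_n+(nh_n^d)^{-1}\to0$ in either mode implies $J_n\to0$ in the same mode. By Lemma 1(D), it remains to show that $h_n\to0$.

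Let $\psi$ be the density proportional to $(1+\|x\|)^{-d-1}$. By Lemma 1(B), $\int f|\log\psi|<\infty$, so $H=\int f\log f$ exists in $(-\infty,\infty]$. Fix $\delta>0$.

For $\gamma>0$, let $H_\gamma(h)=\int f\log(f*K_h+\gamma)$, which is continuous on $[\delta,\infty]$. Once $\eta_n\le\gamma$, we have $L_n(h)\le n^{-1}\sum_j\log(f*K_h(X_j)+\gamma)$ for all $h\ge\delta$. These averages converge a.s. to $H_\gamma(h)$ uniformly in $h$, because the functions $f*K_h$ form a compact set in the supremum norm. As $\gamma\downarrow0$, $H_\gamma(h)$ decreases to $\int f\log(f*K_h)$. This limit is bounded above, and is strictly less than $H$ by Jensen's inequality and Lemma 2. By compactness of $[\delta,\infty]$, there is a real constant $H'<H$ with

$$\limsup_{n\to\infty}\,\sup_{h\ge\delta}L_n(h)\le H'\quad\text{a.s.}\tag{2.2}$$

Next fix $h\le1/r_0$ and partition $\mathbb R^d$ into cubes $Q$ of side $r_0h$, containing $N_Q$ observations. If $D_n\le r_0h$ and $X_j\in Q$, then

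$$f^{(j)}_{n,h}(X_j)\ge\frac{\kappa_0\max(1,N_Q-1)}{nh^d}\ge\frac{\kappa_0N_Q}{2nh^d},\qquad\psi(X_j)\le\frac{2^{d+1}}{(r_0h)^d}\int_Q\psi .$$

Hence $n^{-1}\sum_j\psi(X_j)/f^{(j)}_{n,h}(X_j)\le C_0:=2^{d+2}/(\kappa_0r_0^d)$. Since $\log a\ge\log(a+b)-b/a$, we obtain on $\{D_n\le r_0h\}$

$$L_n(h)\ge\frac1n\sum_j\log\big(f^{(j)}_{n,h}(X_j)+\gamma\psi(X_j)\big)-\gamma C_0.\tag{2.3}$$

For each $\tau>0$, Lemma 2 shows that eventually $f^{(j)}_{n,h}(X_j)\ge(f*K_h(X_j)-\tau)_+$ for all $j$. Applying the strong law and letting $\tau\downarrow0$, we see that the average in (2.3) has lower limit at least $\int f\log(f*K_h+\gamma\psi)$ a.s. As $h\downarrow0$, $f*K_h\to f$ a.e., so by Fatou's lemma this integral has lower limit at least $H$.

Choose $\gamma$, and then $h$, so that the integral exceeds $H'+\gamma C_0$. By (2.2) and (2.3), almost surely for all large $n$, $D_n\le r_0h$ implies $h_n<\delta$. □

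**REMARK 1.** Let $d=1$ and $G(x)=P(X>x)$. Bounded tails are harmless, since $1/m_\varepsilon$ is $\mu$-integrable on bounded sets. For an unbounded right tail, the maximum is stable iff $G(x+\varepsilon)/G(x)\to0$ for all $\varepsilon$ [Gnedenko (1943)]. It is strongly stable iff $\int d\mu(x)/G(x-\varepsilon)<\infty$ for all $\varepsilon$ [Barndorff-Nielsen (1963), Resnick and Tomkins (1973)]. We always have $m_\varepsilon(x)\le G(x-\varepsilon)$, and stability gives $m_\varepsilon(x)\ge G(x-\varepsilon)/2$ for large $x$. So (W) and (S) amount to stability and strong stability of both extremes. The theorem of BDD therefore holds without its monotonicity condition, for kernels that are continuous a.e. (an assumption that BDD do not make).

## 3. Two eigenvalues decide the log-concave case.

In this section and the next, $c$ and $C$ denote positive constants depending only on $d$. Log-concavity is preserved by tilting, projection and convolution [Prékopa (1973)]. A log-concave density with mean zero and identity covariance matrix is at most $Ce^{-c|x|}$ [Fresen (2013), Lemma 13], and its supremum is at least $c$ by Chebyshev's inequality. By an affine change of variables, a log-concave density $g$ with covariance matrix $\Sigma$ satisfies

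$$\sup g\le C(\det\Sigma)^{-1/2},\tag{3.1}$$

$$(u\cdot(x-y))^2\le C\,u^\top\Sigma u\quad\text{for all }u,\quad\text{if }\min(g(x),g(y))\ge e^{-1}\sup g.\tag{3.2}$$

PROOF OF THEOREM 2: NECESSITY. Let $f\in\mathcal W$, so that $\Lambda$ is finite. Put $\varepsilon'=\varepsilon\sqrt d$ and $\chi=\sup_x\mu_\theta(B(x,\varepsilon))$. Then

$$m_\varepsilon(x)\le\chi\exp(\Lambda(\theta)-\theta\cdot x+\varepsilon'|\theta|).\tag{3.3}$$

Project $\mu_\theta$ on its first, or on its first two, principal axes. By (3.1),

$$\chi\le C\varepsilon s_1^{-1/2}\qquad\text{and, if }d\ge2,\qquad\chi\le C\varepsilon^2(s_1s_2)^{-1/2}.$$

Integrating (3.3) gives $I_\varepsilon\ge e^{-\varepsilon'|\theta|}/\chi$. Thus (S) forces $s_1$ to be subexponential.

For $s_2$, we may assume $d\ge2$, $|\theta|\ge1$ and $s_1(\theta)\ge1$. By Chebyshev's inequality, some slab $A=\{a\le\theta\cdot x\le a+1\}$ has $\mu_\theta(A)\ge1/(7|\theta|\sqrt{s_1})$. On $A$, (3.3) gives $m_\varepsilon\le t:=\chi e^{\Lambda(\theta)-a+\varepsilon'|\theta|}$, while $\mu(A)\ge e^{\Lambda(\theta)-a-1}\mu_\theta(A)$. Therefore

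$$\phi_\varepsilon(t)\ge c\,\varepsilon^{-2}|\theta|^{-1}e^{-\varepsilon'|\theta|}\sqrt{s_2(\theta)}.$$

As $\phi_\varepsilon$ is bounded for every $\varepsilon$, $s_2$ is subexponential. □

For the converse, assume that $\Lambda$ is finite and fix $\varepsilon>0$. The function $b(x)=P(|X-x|\le\varepsilon)$ is continuous and log-concave. After a translation, its maximum is at 0. Write $b=b(0)e^{-U}$. Then $U:\mathbb R^d\to[0,\infty]$ is convex and continuous, $U(0)=0$, and $U(x)/|x|\to\infty$ as $|x|\to\infty$.

Up to a constant, $b$ is the density of $X$ plus an independent vector of norm at most $\varepsilon$. The covariance matrix of its tilt by $\theta$ is thus at most $\Sigma(\theta)+\varepsilon^2\,\mathrm{Id}$. We write $\partial U(x)$ for the set of subgradients at $x$, and use standard convex analysis freely [Rockafellar (1970)].

The next lemma uses the touching paraboloids familiar from the Alexandrov–Bakelman–Pucci method [see Caffarelli and Cabré (1995)].

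**LEMMA 3.** *Let $l\le U$ be affine with gradient $p$. Suppose that $U-l\le L$ on a two-dimensional disc of radius $\rho$, where $L\ge1$. Then $s_2(\theta)+\varepsilon^2\ge c\rho^2/L$ for some $\theta$ with $|\theta-p|\le4L/\rho$.*

PROOF. Take the center of the disc as origin for this proof. Let $E$ be its plane and $\pi$ the orthogonal projection on $E$. The function $F(z)=\min\{(U-l)(x):\pi x=z\}$ is convex and nonnegative on $E$, and at most $L$ on the disc.

Let $\tau=4L/\rho^2$. The function $F(z)-\tau|z|^2$ is nonnegative at 0 and nonpositive for $\rho/2\le|z|\le\rho$. So it attains its maximum over the disc at some $z_0$ with $|z_0|\le\rho/2$. With $q=2\tau z_0$,

$$F(z)\le F(z_0)+q\cdot(z-z_0)+\tau|z-z_0|^2,\qquad|z|\le\rho .$$

Any subgradient of $F$ at $z_0$ must equal $q$. Hence $F(z)-q\cdot z$ is minimal at $z_0$, and is within 1 of its minimum for $|z-z_0|\le\rho/(2\sqrt L)$.

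Let $\theta=p+q$. The set where $e^{\theta\cdot x-U(x)}$ is at least $e^{-1}$ times its maximum then has a projection on $E$ that contains a disc of radius $\rho/(2\sqrt L)$. By (3.2), the tilt of $b$ by $\theta$ has variance at least $c\rho^2/L$ in every direction of $E$. The minimax characterization of eigenvalues completes the proof. □

The second eigenvalue appears for the following reason. Two distant points on the same level of $U$, with nearly the same gradient, supply one direction in which $U$ is nearly affine. The direction toward the mode supplies another. Let $\bar s(\lambda)=\max_{|\theta|\le\lambda}s_2(\theta)$, and choose $k_0\ge2$ such that $U(x)\ge k_0$ implies $U(x)\ge3|x|$.

**LEMMA 4.** *Let $U(x),U(y)\in[k,k+1)$ with $k\ge k_0$. Let $p\in\partial U(x)$ and $p'\in\partial U(y)$ satisfy $|p|\le\lambda$ and $|p-p'|\le1/4$. Then*

$$|x-y|\le4+C\lambda^2(\bar s(33\lambda)+\varepsilon^2).$$

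PROOF. Assume $L=|x-y|\ge4$. Put $v=(y-x)/L$ and $l(z)=U(x)+p\cdot(z-x)$. The subgradient inequalities give

$$L\,p\cdot v\le U(y)-U(x)\le L\,p\cdot v+L/4 .$$

Hence $|p\cdot v|\le1/2$ and $U(y)-l(y)\le L/4$.

We have $p\cdot x\ge U(x)\ge\max(|x|,L)$, because $L\le2(k+1)/3\le k$. Let $w=-Lx/(p\cdot x)$. Then $x+w$ lies on the segment $[0,x]$, $|w|\le L$, and $p\cdot w=-L$. So $U(x+w)\le U(x)=l(x+w)+L$. By convexity, $U-l\le L$ on the triangle with vertices $x$, $y$ and $x+w$.

The component $w'=w-(w\cdot v)v$ satisfies $|p\cdot w'|\ge L/2$, so $|w'|\ge L/(2\lambda)$. If $d=1$, this is impossible. Otherwise the triangle has area at least $L^2/(4\lambda)$ and perimeter at most $4L$, so it contains a disc of radius $L/(8\lambda)$. Apply Lemma 3. □

PROOF OF THEOREM 2: SUFFICIENCY. Partition $\mathbb R^d$ into congruent cubes $Q$ of Euclidean diameter $\varepsilon$, with centers $z_Q$, and discard those of mass zero. Then $0<\mu(Q)\le b(z_Q)$. Let $x_Q$ minimize $U$ over the ball $\{|y-z_Q|\le\varepsilon\}$.

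Since $U$ is finite near $x_Q$, some $p_Q\in\partial U(x_Q)$ has $p_Q\cdot(y-x_Q)\ge0$ throughout that ball. Minimizing over $y$ gives $p_Q\cdot(z_Q-x_Q)\ge\varepsilon|p_Q|$, so $U(z_Q)\ge U(x_Q)+\varepsilon|p_Q|$. Consequently

$$\mu(Q)\le e^{-\varepsilon|p_Q|}b(x_Q),\qquad b(x_Q)\le\inf_{x\in Q}m_{3\varepsilon}(x),\qquad|p_Q|\,|x_Q|\ge U(x_Q).\tag{3.4}$$

(i) Suppose that $s_1$ is subexponential. By Taylor's formula, for each $\delta>0$ there is $C_\delta$ with $\Lambda(\theta)\le C_\delta e^{\delta|\theta|}$. Chernoff's bound with $|\theta|=\delta^{-1}\log x$ gives, for unit vectors $u$ and $x>1$,

$$\log P(u\cdot X>x)\le C_\delta x-\delta^{-1}x\log x .$$

This proves (1.2). In turn, (1.2) implies that $\Lambda$ is finite and that $U(x)/(|x|\log|x|)\to\infty$. By (3.4), $|p_Q|/\log|z_Q|\to\infty$ as $|z_Q|\to\infty$, and so $I_{3\varepsilon}\le\sum_Qe^{-\varepsilon|p_Q|}<\infty$.

(ii) Suppose that $s_2$ is subexponential. Let $\mathcal Q_k=\{Q:k\le U(x_Q)<k+1\}$ and

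$$N(\lambda)=\sup_{k\ge k_0}\#\{Q\in\mathcal Q_k:|p_Q|\le\lambda\},\qquad\lambda\ge1.$$

Cover the ball $\{|p|\le\lambda\}$ by $C\lambda^d$ sets of diameter $1/4$. By Lemma 4, the cubes of $\mathcal Q_k$ whose $p_Q$ falls in a given one of these sets lie in a region whose diameter is subexponential in $\lambda$, uniformly in $k$. Hence $N$ is subexponential.

By (3.4), $\lambda_k=\inf_{Q\in\mathcal Q_k}|p_Q|\to\infty$. Summing over integers $\lambda$, we get

$$\beta_k:=\sum_{Q\in\mathcal Q_k}e^{-\varepsilon|p_Q|}\le\sum_{\lambda\ge\lambda_k}N(\lambda)e^{-\varepsilon(\lambda-1)}\to0 .$$

Using (3.4) once more,

$$P\big(m_{3\varepsilon}(X)\le b(0)e^{-k}\big)\le b(0)\sum_{j\ge k}e^{-j}\beta_j=o(e^{-k}),$$

which is (W).

Finally, for $f\otimes f$, the second eigenvalue at $(\theta,\theta')$ is at most $\max(s_1(\theta),s_1(\theta'))$, with equality when $\theta=\theta'$. This gives the last assertion. □

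## 4. Bivariate marginals are sufficient.

Part (i) of Theorem 1 follows from Remark 1 and (1.2), since (1.2) holds for $X$ iff it holds for each coordinate. Necessity in part (ii) was noted after Proposition 1.

Assume now that all bivariate marginals of the log-concave density $f$ are in $\mathcal W$. By Hölder's inequality, $\Lambda$ is finite everywhere. The cumulant generating function of the marginal in coordinates $i,j$ is the restriction of $\Lambda$ to the plane $E_{ij}$ spanned by $e_i$ and $e_j$.

Let $\tilde s(r)$ be the maximum, over $i\ne j$ and $\theta\in E_{ij}$ with $|\theta|\le r$, of the smaller eigenvalue of the Hessian of this restriction. By Theorem 2, $\tilde s$ is subexponential. We must transfer this information to points $\theta$ outside the coordinate planes. We do so through the second differences

$$\Delta_\theta(v)=\Lambda(\theta+v)+\Lambda(\theta-v)-2\Lambda(\theta).$$

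Each $\Delta_\theta$ is even, convex, zero at the origin and positive elsewhere. In particular, $\Delta_\theta(tv)\le t\Delta_\theta(v)$ for $0\le t\le1$. Adding the two inequalities $2\Lambda(\theta\pm v/2)\le\Lambda(\theta+u\pm v)+\Lambda(\theta-u)$ gives

$$\Delta_\theta(v/2)\le\tfrac12\Delta_{\theta+u}(v)+\Delta_\theta(u).\tag{4.1}$$

**LEMMA 5.** *If $\theta\in E_{ij}$ and $r>|\theta|$, there is $v\in E_{ij}$ with $|v|=r$ and $\Delta_\theta(v)\le5r^2\tilde s(4r)$.*

PROOF. On $E_{ij}$, let $G(v)=\Lambda(\theta+v)-\Lambda(\theta)-\nabla\Lambda(\theta)\cdot v$. Let $\omega$ be the value at 0 of the lower convex envelope of the restriction of $G$ to the circle $|v|=3r$. By Carathéodory's theorem, $\omega=\sum_{l=1}^3t_lG(v_l)$ for points $v_l$ of the circle and convex weights with $\sum t_lv_l=0$ and $t_1\ge1/3$. Since $G$ is convex and $G(0)=0$,

$$G(t_1v_1)\le t_1G(v_1),\qquad G(-t_1v_1)\le t_2G(v_2)+t_3G(v_3).$$

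Thus $\Delta_\theta(v_1/3)\le\Delta_\theta(t_1v_1)\le\omega$.

If $q$ is a subgradient of the envelope at 0, then $G(v)-q\cdot v-\omega|v|^2/(9r^2)$ is nonnegative on the circle and zero at its center. It therefore has a local minimum inside the circle. There, both eigenvalues of the Hessian of $G$ are at least $2\omega/(9r^2)$. Hence $\omega\le\frac92r^2\tilde s(4r)$. □

PROOF OF THEOREM 1(ii). Fix $\theta\in\mathbb R^d$. Put $\lambda=\max(1,|\theta|)$, $a=4d\lambda$ and $r=8da$. Define

$$\omega=\min_H\max\{\Delta_\theta(v):v\in H,\ |v|\le a\}>0,$$

where $H$ ranges over the hyperplanes through the origin. We claim that

$$\omega<\omega_0:=5r^2\tilde s(4r).\tag{4.2}$$

The symmetric convex body $T=\{\Delta_\theta\le\omega\}$ contains a centered $(d-1)$-dimensional ball of radius $a$. It contains none of larger radius, by the minimality of $\omega$. By the theorem of John (1948), there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset T\subset\sqrt d\,\mathcal E$. Its semi-axes $a_1\le a_2\le\cdots$ then satisfy $a_2\le a\le\sqrt d\,a_2$. If $\nu$ is a unit vector along the shortest axis, it follows that

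$$\{u\perp\nu:|u|\le a/\sqrt d\}\subset T\subset\{v:|\nu\cdot v|\le\sqrt d\,a\}.\tag{4.3}$$

Choose $i$ with $|\nu_i|\ge d^{-1/2}$, and let $\theta'=(\nu\cdot\theta/\nu_i)e_i$. Then $|\theta'|\le\sqrt d\,\lambda$. The vector $u=\theta'-\theta$ is orthogonal to $\nu$, and $|u|\le2\sqrt d\,\lambda=a/(2\sqrt d)$. By (4.3), $\Delta_\theta(u)\le\omega/2$.

The point $\theta'$ belongs to all the planes $E_{ij}$, $j\ne i$. Lemma 5 provides $v_j\in E_{ij}$ with $|v_j|=r$ and $\Delta_{\theta'}(v_j)\le\omega_0$. Suppose that $\omega\ge\omega_0$. Then (4.1) shows that $w_j=v_j/2\in T$.

Write $w_j=\alpha_je_i+\beta_je_j$. By (4.3), $|\alpha_j|\le da+\sqrt d\,|\beta_j|$. Since $|\alpha_j|+|\beta_j|\ge|w_j|=4da$, we get $|\beta_j|\ge\frac32\sqrt d\,a$. Therefore, for all real $t_j$,

$$\Big|\sum_{j\ne i}t_jw_j\Big|\ge\Big(\sum_{j\ne i}t_j^2\beta_j^2\Big)^{1/2}\ge\frac{3a}2\sum_{j\ne i}|t_j| .$$

The convex hull of the points $\pm w_j$ lies in $T$ and thus contains a centered $(d-1)$-dimensional ball of radius $3a/2$. This contradiction proves (4.2).

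So there is a hyperplane $H$ such that $\Delta_\theta(v)\le\omega_0$ for all unit vectors $v\in H$. For such a $v$, let $Y,Y'$ be independent copies of $v\cdot X$ under $\mu_\theta$, with variance $\sigma^2$. By (3.1), the symmetric variable $Y-Y'$ has density at most $C/\sigma$, so $P(Y-Y'\ge c\sigma)\ge1/4$. Hence

$$\omega_0\ge\Delta_\theta(v)=\log Ee^{Y-Y'}\ge c\sigma-\log4 .$$

By the minimax characterization of eigenvalues, $s_2(\theta)\le C(1+\omega_0)^2$. This is subexponential in $\theta$, and Theorem 2 gives $f\in\mathcal W$. □

## 5. Strong consistency and one more coordinate.

Superscripts now indicate the density. Balls in the maximum norm are products. So, with $m=m^f_\varepsilon(X)$,

$$\phi^{f\otimes g}_\varepsilon(t)=E\{m^{-1}\phi^g_\varepsilon(t/m)\}.\tag{5.1}$$

In view of this identity, Theorem 3 is an analogue of the duality between summable sequences and sequences tending to zero. We need a supply of densities for which (W) only just holds.

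**LEMMA 6.** *Let $V(y)=\int_0^{|y|}V'$, where $V':[0,\infty)\to[1,\infty)$ is nondecreasing and unbounded. The density $g$ proportional to $e^{-V}$ is in $\mathcal W$. For each $\varepsilon>0$ and all small $t$,*

$$\phi^g_\varepsilon(t)\ge b(t):=\exp\{-3\varepsilon V'(2\log(1/t))\}.$$

PROOF. The first statement follows from Theorem 2(ii). Define $y>0$ by $2\varepsilon g(y)=t$. Since $V(y)\ge y$, we have $y+3\varepsilon\le2\log(1/t)$ for small $t$. On $[y+\varepsilon,y+3\varepsilon]$ we have $m^g_\varepsilon\le t$. This interval has mass at least $2\varepsilon g(y+3\varepsilon)\ge t\exp\{-3\varepsilon V'(y+3\varepsilon)\}$. □

PROOF OF THEOREM 3. Under (A), $1/m$ is integrable. If $g\in\mathcal W$, then $\phi^g_\varepsilon$ is bounded and tends to 0 at the origin, so (B) follows from (5.1) by dominated convergence. Clearly (B) implies (C).

Let $A(t)=E\{m^{-1};\,m\ge\sqrt t\}$. On $\{m\ge\sqrt t\}$ we have $t\le t/m\le\sqrt t$, and $b$ is nondecreasing. Thus, for $g$ as in Lemma 6 and small $t$, (5.1) gives

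$$\phi^{f\otimes g}_\varepsilon(t)\ge b(t)A(t).\tag{5.2}$$

If $f\notin\mathcal S$, choose $\varepsilon$ with $I_\varepsilon=\infty$, so that $A(t)\uparrow\infty$ as $t\downarrow0$. Take

$$V'(y)=1+(6\varepsilon)^{-1}\log\{1+A(e^{-y/2})\}.$$

Then $b(t)A(t)=e^{-3\varepsilon}A(t)(1+A(t))^{-1/2}\to\infty$, and Proposition 1 applies. □

**REMARK 2.** Let $f=g$ be given by Lemma 6 with $V'(y)=1+\sqrt{\log(1+y)}$. Fix any $\varepsilon>0$ and put $T=\log(1/t)$, so that $b(t)=T^{-o(1)}$. For small $t$ and $\varepsilon\le x\le\sqrt T$,

$$m_\varepsilon(x)\ge\varepsilon f(x)\ge\sqrt t,\qquad f(x)/m_\varepsilon(x)\ge(2\varepsilon)^{-1}e^{-\varepsilon V'(x)} .$$

So $A(t)\ge T^{1/2-o(1)}$, and (5.2) tends to infinity for every $\varepsilon$. The estimate is consistent in probability for $f$, whereas for $f\otimes f$ we have $h_n\to\infty$ and $J_n\to2$ in probability.

## 6. Without log-concavity, every pattern occurs.

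We use densities $f_i=e^{-V_i}/Z_i$, where $V_i$ is even, $V_i(0)=0$, and $V_i$ is linear on each interval $[j,j+1]$, $j\in\mathbb N$, with integer slope $\lambda_{ij}\ge1$. For $\gamma>0$, define a sequence $w_i$ on the integers by $w_i(V_i(j))=e^{-\gamma\lambda_{ij}}$ for $j\in\mathbb N$, and $w_i=0$ elsewhere. Write $f^\alpha$ for the product in Theorem 4, $|\alpha|=\sum\alpha_i$, and $w^{*\alpha}=w_1^{*\alpha_1}*\cdots*w_k^{*\alpha_k}$.

**LEMMA 7.** *If $w^{*\alpha}(s)\to0$ as $s\to\infty$ for every $\gamma>0$, then $f^\alpha\in\mathcal W$.*

PROOF. Fix $0<\varepsilon\le1$ and $\gamma=\varepsilon/6$. Constants may now depend on $\varepsilon$, $\alpha$ and the $f_i$. Consider one factor and drop the index $i$. Put

$$u(x)=V(|x|-\varepsilon),\qquad j(x)=\lfloor(|x|-\varepsilon/2)_+\rfloor,\qquad v(x)=V(j(x)).$$

By unimodality, $m_{2\varepsilon}\ge c_0e^{-u}$ for some $c_0>0$.

Let $|x|\ge\varepsilon$, $j=j(x)$ and $\delta=V(x)-u(x)$. At least half of $[|x|-\varepsilon,|x|]$ lies in $[j,j+1]$. So $\delta\ge\varepsilon\lambda_j/2$ and $|u-v|\le\delta+\lambda_j\le3\delta/\varepsilon$. Thus $fe^{u+\gamma|u-v|}\le e^{-\delta/2}/Z\le e^{-\gamma\lambda_j}/Z$. The points $|x|<\varepsilon$ affect only the constant in the resulting bound

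$$\int_{j(x)=j}f\,e^{u+\gamma|u-v|}\le Ce^{-\gamma\lambda_j}.\tag{6.1}$$

Now let $u_l,v_l$ be these functions evaluated at the $l$th coordinate of a vector with density $f^\alpha$. For integers $s$, independence and (6.1) give

$$\begin{aligned}e^sP\Big(\sum u_l\ge s\Big)&\le E\exp\Big(\sum u_l-\gamma\Big|\sum u_l-s\Big|\Big)\\&\le E\exp\Big(\sum(u_l+\gamma|u_l-v_l|)-\gamma\Big|\sum v_l-s\Big|\Big)\\&\le C\sum_{s'}w^{*\alpha}(s')e^{-\gamma|s'-s|}\to0 .\end{aligned}$$

For the product density, $m_{2\varepsilon}\ge c_0^{|\alpha|}\exp(-\sum u_l)$, so (W) follows. □

The problem has become one of counting representations of an integer as a sum. We use a lacunary construction of the kind familiar for Sidon sets [see Halberstam and Roth (1966)].

PROOF OF THEOREM 4. If $\mathcal D=\mathbb N^k$, take normal densities. Otherwise, let $\alpha^{(1)},\alpha^{(2)},\dots$ run through the complement of $\mathcal D$, visiting each element infinitely often.

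*The construction.* Put $T_0=1$. At stage $q\ge1$, let

$$d_q=|\alpha^{(q)}|\ge2,\quad N_q=q\lceil(2e^q)^{d_q}\rceil,\quad M_q=4qN_qd_qT_{q-1},\quad T_q=M_q^{N_q(d_q-1)+1}.$$

Form an array with $N_q$ rows and $d_q$ columns by setting

$$a_{\rho l}=M_q^{(\rho-1)(d_q-1)+l}\quad(l<d_q),\qquad a_{\rho d_q}=T_q-\sum_{l<d_q}a_{\rho l}.$$

The entries are distinct multiples of $M_q$ in $[M_q,T_q)$, and each row sums to $T_q$. Declare $\alpha_i^{(q)}$ of the columns to be of type $i$, for $i=1,\dots,k$.

Let $A_i=\{a_1<a_2<\cdots\}$ collect the entries of type $i$ from all stages, and let $q(a)$ be the stage of $a$. Each $A_i$ is infinite, since the complement of $\mathcal D$ contains vectors with all coordinates positive. Define

$$V_i(2\nu-1)=a_\nu,\qquad V_i(2\nu)=a_\nu+q(a_\nu),\qquad\nu\ge1.$$

Call $[2\nu-1,2\nu]$ the slow interval of $a_\nu$. Its slope is $q=q(a_\nu)$. The unit interval preceding it has slope at least $M_q/2-q\ge qN_qd_q$.

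*Inconsistency outside $\mathcal D$.* Let $\alpha=\alpha^{(q)}$ and $t=e^{-T_q}\prod_iZ_i^{-\alpha_i}$. To each row of stage $q$, associate the product of the middle halves of the slow intervals of its entries, with coordinates ordered by type. These $N_q$ boxes are disjoint. On each of them $m_{1/4}\le t$, and each has mass at least $(2e^q)^{-d_q}t$. Thus $\phi_{1/4}(t)\ge q$. This happens for infinitely many $q$, so $f^\alpha\notin\mathcal W$.

*Consistency in $\mathcal D$.* Let $\alpha\in\mathcal D$, $d=|\alpha|$ and $\beta\le\alpha$. We claim that an integer has, up to order, at most one representation as a sum of $\beta_i$ terms from each $A_i$, all of stage at least $d$.

Suppose there are two. Let $c(a)$ be the difference of the multiplicities of $a$, so that $\sum c(a)a=0$ and $\sum|c(a)|\le2d$. Let $q\ge d$ be the highest stage at which $c$ does not vanish identically. The terms of stage $q$ add up to a multiple of $M_q$. The earlier terms add up to at most $2dT_{q-1}<M_q$ in absolute value. Hence the terms of stage $q$ add up to zero.

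Their sum is a polynomial in $M_q$ with coefficients $c(a_{\rho l})-c(a_{\rho d_q})$ and $\sum_\rho c(a_{\rho d_q})$. These are integers of absolute value at most $2d<M_q$, so they all vanish. Thus $c$ is constant along each row of stage $q$, and nonzero on some row. One of the two representations contains that entire row. This gives $\alpha^{(q)}\le\beta\le\alpha$, which contradicts $\alpha^{(q)}\notin\mathcal D$ and proves the claim.

Write $w_i=w_i'+w_i''$, where $w_i''$ is the restriction of $w_i$ to the elements of $A_i$ of stage at least $d$. The sequence $w_i'$ is summable, because $\sum_qN_qd_qe^{-\gamma qN_qd_q}<\infty$. For $0\ne\beta\le\alpha$, the claim shows that $(w'')^{*\beta}(s)$ is either zero or at most $d!\,e^{-\gamma q(a)}$, where $a\ge s/d$ is the largest term in the representation of $s$. So $(w'')^{*\beta}(s)\to0$.

Expanding $w^{*\alpha}$, we obtain finitely many terms. Each is either summable or the convolution of a summable sequence with some $(w'')^{*\beta}$. Hence $w^{*\alpha}(s)\to0$, and Lemma 7 applies. □

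**REMARK 3.** Run the construction with $k=1$ and $\alpha^{(q)}=q+1$. A sum of at most $d$ terms cannot contain a row of stage $q\ge d$, so every power of the resulting density $f$ is in $\mathcal W$. Each slow interval of stage $q$ contributes at least $e^{-q}$ to $I_{1/4}$, so $f\notin\mathcal S$. Thus the last assertion of Theorem 2 fails without log-concavity, and in Theorem 3 it is not enough to test $f$ against its own powers.
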